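# On the limits of adaptive sampling in the two-sided Kaczmarz method for Gaussian tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adaptive sampling can accelerate the two-sided Kaczmarz method of Tang, Zhang and Li on overdetermined t-product equations with Gaussian data. Let the unknown have size $r\times s\times l$ and the right-hand side size $m\times n\times l$. We first prove a lower bound for large comparable $r,s$ and $l\gg\log(mn)$. During the first $O(rs)$ steps from zero, no choice of indices and of stepsizes in $[0,2]$ brings the relative squared error below $e^{-t/(rs)}-o(1)$, even if the choice uses the solution. Then we consider a fixed tolerance and polynomially overdetermined equations of polynomial size. With $x=\log(mn)/l$, the best speedup over uniform sampling lies asymptotically between $1+c(\sqrt x+x)$ and $1+C(\sqrt{x\log(2+1/x)}+x)$, and the max-distance rule attains the former. Hence the speedup tends to one exactly when $l/\log(mn)\to\infty$. Finally, in the same regime, selecting indices separately in the Fourier slices retains a speedup of order at least $\log(mn)$.

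## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times r\times l}$, $\mathcal B\in\mathbb R^{s\times n\times l}$ and $\mathcal C\in\mathbb R^{m\times n\times l}$. This paper concerns the consistent tensor equation
$$\mathcal A*\mathcal X*\mathcal B=\mathcal C,\tag{1}$$
where $*$ is the t-product of Kilmer and Martin [1].

Tang, Zhang and Li [2] solved (1) by a two-sided sketch-and-project method, building on methods for matrix systems [3, 4, 5] and tensor systems [6, 7]. Its basic instance, the TERK-both method, uses one horizontal slice of $\mathcal A$ and one lateral slice of $\mathcal B$ per step. They gave three adaptive rules for choosing this pair and proved convergence factors no larger than nonadaptive ones. They also observed acceleration on Gaussian equations with $l=10$. These results leave open how large the acceleration is, and whether a better rule could increase it.

There is related work for one-sided systems. Nutini et al. [8] and Gower et al. [5] compared the guarantees of greedy and random selection. Haddock and Needell [9] discussed a logarithmic gain of greedy selection on Gaussian matrices, and Tsipory et al. [10] compared greedy, random and optimal orderings of projections. De Sa et al. [11] used free probability to analyze shuffled orderings of random projections. Celentano, Montanari and Wu [12, 13] proved lower bounds for first-order methods that make a bounded number of full multiplications by a random matrix. To our knowledge, no earlier lower bound is sharp for arbitrary data-dependent schedules on Gaussian instances of (1). One difficulty is that such a schedule may use each of about $r$ slices of $\mathcal A$ about $s$ times, so its steps are strongly dependent.

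In this paper, we show that on large, polynomially overdetermined Gaussian equations, and at a fixed tolerance, the answer is governed by $\log(mn)/l$. When this ratio tends to zero, the nonadaptive rate in [2] is optimal among all selection rules, including its leading constant. When it stays bounded away from zero, the max-distance rule is faster than uniform sampling and within a constant factor of the best schedule. The main tool is a determinant inequality in a free model of the iteration.

Section 2 fixes the setting and collects standard facts. Section 3 presents the lower bound and the bounds on the speedup. Section 4 treats separate selection in the Fourier domain, and Section 5 concludes. The proofs are in the appendix.

## 2 Notation and preliminaries

We follow the tensor notation of [2]. Thus $[m]=\{1,\dots,m\}$, and $\widehat{\mathcal A}_{(k)}$ is the $k$-th frontal slice of $\widehat{\mathcal A}=\mathtt{fft}(\mathcal A,[\,],3)$. The t-product multiplies these Fourier slices one by one. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the trace norm.

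**Definition 1 (Gaussian equation).** Equation (1) is *Gaussian* if $m\ge r$, $n\ge s$, and $\mathcal C=\mathcal A*\mathcal X^\star*\mathcal B$, where all entries of $\mathcal A,\mathcal B,\mathcal X^\star$ are independent standard normal variables.

This is the overdetermined test problem of [2, Section 6.2]. Almost surely, $\mathcal X^\star$ is its only solution.

**Definition 2 (schedule).** A *schedule* of length $t$ is a list of triples $(i_q,j_q,\omega_q)\in[m]\times[n]\times[0,2]$, $q\in[t]$. It generates iterates from $\mathcal X^0=O$ by
$$\mathcal X^{q}=\mathcal X^{q-1}-\omega_q\,\mathcal A_{(i_q,:,:)}^\dagger*\big(\mathcal A_{(i_q,:,:)}*\mathcal X^{q-1}*\mathcal B_{(:,j_q,:)}-\mathcal C_{(i_q,j_q,:)}\big)*\mathcal B_{(:,j_q,:)}^\dagger .$$
We call $i_q$ the row and $j_q$ the column of step $q$.

Put $\mathcal Z_i=\mathcal A_{(i,:,:)}^\dagger*\mathcal A_{(i,:,:)}$ and $\mathcal W_j=\mathcal B_{(:,j,:)}*\mathcal B_{(:,j,:)}^\dagger$. The error $\Gamma^q=\mathcal X^q-\mathcal X^\star$ satisfies
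$$\Gamma^q=\Gamma^{q-1}-\omega_q\,\mathcal Z_{i_q}*\Gamma^{q-1}*\mathcal W_{j_q}.$$
Every run of TERK-both, under any selection rule, is a schedule with $\omega_q=1$. The squared error then drops by $\|\mathcal Z_{i_q}*\Gamma^{q-1}*\mathcal W_{j_q}\|_F^2$ at step $q$. The max-distance rule maximizes this quantity.

After vectorization, a fixed schedule acts on one Fourier slice by the contraction
$$M=(I-T_t)\cdots(I-T_1),\qquad T_q=\omega_qu_qu_q^H,\quad u_q=a_{i_q}\otimes b_{j_q}.\tag{2}$$
Here $a_i\in\mathbb C^r$ and $b_j\in\mathbb C^s$ are the conjugated, normalized rows of $\widehat{\mathcal A}_{(k)}$ and columns of $\widehat{\mathcal B}_{(k)}$. There are $l'=\lfloor(l-1)/2\rfloor$ conjugate pairs of nonreal slices. If we take one slice from each pair, all their vectors $a_i,b_j$ are independent and uniform on the complex unit spheres. For such a slice, define
$$F=\|M\|_F^2/(rs)\in[0,1].$$

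**Definition 3 (free model).** Let $\mathbb F$ be the Hilbert space with an orthonormal basis $e_w$ indexed by the finite words $w$ over $[m]$. Let $\Omega$ be the basis vector of the empty word, and set
$$L_ie_w=e_{iw},\qquad \widetilde Z_i=(L_i+r^{-1/2})(L_i^*+r^{-1/2}).$$
For an operator $Y$ on $\mathbb F\otimes\mathbb C^s$, put $\varphi(Y)=\frac1s\sum_{d=1}^s\langle Y(\Omega\otimes \mathbf e_d),\Omega\otimes \mathbf e_d\rangle$, where $\mathbf e_d$ is the standard basis of $\mathbb C^s$.

Note that $L_i^*L_j=\delta_{ij}I$ and $0\preceq\widetilde Z_i\preceq(1+r^{-1/2})^2I$. We use the following known facts, in which $0<\eta<1$.

**(F1)** [14, Lemma 1] If $\xi$ is standard normal in $\mathbb R^N$ and $S$ is a contraction, then
$$\mathbb P(\|S\xi\|^2\le\|S\|_F^2-\eta N)\le e^{-\eta^2N/4},\qquad \mathbb P(\|\xi\|^2\ge(1+\eta)N)\le e^{-\eta^2N/8}.$$

**(F2)** [15] If $f$ is $c$-Lipschitz on the unit sphere of $\mathbb C^r$ with the uniform measure, then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{C_0\lambda^2c^2/r}$ for all real $\lambda$. The constant $C_0$ is absolute.

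**(F3)** [16, Theorem 1.1] Consider $m$ independent orthogonal projectors of order $r$, each with mean $I/r$. With probability at least $1-2re^{-\eta^2m/(3r)}$, their average has all eigenvalues in $[(1-\eta)/r,(1+\eta)/r]$.

**(F4)** [17, Lectures 13 and 23] For a permutation $\pi\in S_p$, let $\#\pi$ be its number of cycles. Define $\gamma(\pi)$ by $\#\pi+\#(\pi^{-1}\pi_0)=p+1-2\gamma(\pi)$, where $\pi_0=(1\,2\cdots p)$. Then $\gamma(\pi)$ is a nonnegative integer. The permutations with $\gamma(\pi)=0$ correspond, through their cycles, to the noncrossing partitions of $[p]$, of which there are at most $4^p$. Write $\pi\sim\mathbf i$ if $\mathbf i=(i_1,\dots,i_p)$ is constant on the cycles of $\pi$. The $\widetilde Z_i$ are freely independent free Poisson variables of rate $1/r$, that is,
$$\langle\widetilde Z_{i_1}\cdots\widetilde Z_{i_p}\Omega,\Omega\rangle=\sum_{\pi\sim\mathbf i,\ \gamma(\pi)=0}r^{-\#\pi}.\tag{3}$$

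Finally, $\mathbb E(a_ia_i^H)^{\otimes\nu}$ equals the sum of the $\nu!$ permutations of the tensor factors divided by $r(r+1)\cdots(r+\nu-1)$. Consequently, for some $\theta_{\mathbf i}\in[1-p^2/r,1]$ with $\theta_{\mathbf i}>0$,
$$\frac1r\,\mathbb E\operatorname{tr}\big(a_{i_1}a_{i_1}^H\cdots a_{i_p}a_{i_p}^H\big)=\theta_{\mathbf i}\sum_{\pi\sim\mathbf i}r^{-\#\pi-2\gamma(\pi)}.\tag{4}$$

## 3 The main results

### 3.1 A lower bound for all schedules

We begin with three lemmas about a single Fourier slice. The first holds in the free model for arbitrary repetitions, stepsizes and column vectors.

**Lemma 1.** *Let $\widetilde T_q=\omega_q\widetilde Z_{i_q}\otimes b_{j_q}b_{j_q}^H$, with any $\omega_q\in\mathbb R$ and $b_j\in\mathbb C^s$. Then $\widetilde M=(I-\widetilde T_t)\cdots(I-\widetilde T_1)$ satisfies*
$$\varphi(\widetilde M^*\widetilde M)\ge(1+1/r)^{-t/s}\ge e^{-t/(rs)}.$$

**Remark 1.** The proof orthogonalizes the successive updates, as Montanari and Wu [13] do for first-order methods. Their scalar signal-to-noise ratio is replaced here by an $s\times s$ matrix. A two-sided step changes this matrix by rank at most one, and its determinant by a factor of at most $1+1/r$.

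The second lemma transfers the bound to finite dimensions.

**Lemma 2.** *For $D\ge1$ and $\eta>0$, there is $r_0$ with the following property. Let $r,s\ge r_0$. Suppose a fixed schedule of length $t\le Drs$ uses each row at most $Ds$ times and each column at most $Dr$ times. Then $\mathbb EF\ge e^{-t/(rs)}-\eta$.*

The third lemma removes the restrictions on repetitions and controls the lower tail.

**Lemma 3.** *For $K\ge1$ and $0<\eta\le1/2$, there are $C'_K$ and $r_0(K,\eta)$ with the following property. If $r,s\ge r_0$, then every fixed schedule of length $t\le Krs$ satisfies, for all $\lambda\ge0$,*
$$\mathbb E\exp\big(\lambda(e^{-t/(rs)}-2\eta-F)\big)\le e^{\lambda^2v},\qquad v=\frac{C'_K\log(1/\eta)}{\min\{r,s\}^2}.$$

All Fourier slices share one schedule. Combining their tail bounds gives the following theorem.

**Theorem 1.** *For $K\ge1$ and $0<\eta\le1/2$, there are $C_K$ and $r_0(K,\eta)$ with the following property. Let (1) be Gaussian, with $r,s\ge r_0$ and*
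$$l\ge C_K\,\frac{\log(1/\eta)}{\eta^2}\,\max\Big\{\frac rs,\frac sr\Big\}\log(mn).\tag{5}$$
*Then, with probability at least $1-e^{-rs}$, all schedules of all lengths $t\le Krs$ simultaneously satisfy*
$$\|\mathcal X^t-\mathcal X^\star\|_F^2\ge\big(e^{-t/(rs)}-\eta\big)\|\mathcal X^\star\|_F^2 .$$

**Remark 2.** Since the bound is simultaneous, the schedule may depend on $\mathcal A$, $\mathcal B$ and $\mathcal X^\star$ in any way. This covers the three adaptive rules of [2], rules with unlimited lookahead, and adaptive relaxation in $[0,2]$.

### 3.2 The speedup of adaptive methods

We now let $r\to\infty$ in the following regime.

**Assumption 1.** Equation (1) is Gaussian, and for a fixed $\mu\in(0,1/2]$,
$$\mu\le s/r\le1/\mu,\qquad r^{1+\mu}\le m,n\le r^{1/\mu},\qquad 1\le l\le r^{1/\mu}.$$

Fix $\varepsilon\in(0,1)$ and consider the target $\|\Gamma^t\|_F^2\le\varepsilon\|\mathcal X^\star\|_F^2$. We compare three iteration counts:

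- $t_{\rm N}$ is the first $t$ at which TERK-both with independent uniform indices meets the target in expectation over the indices.
- $t_{\rm MD}$ is the first $t$ at which the max-distance rule meets it.
- $t_{\rm opt}$ is the least length of any schedule that meets it.

The next lemma bounds the progress of the max-distance rule from below.

**Lemma 4.** *Under Assumption 1, fix a partition of the Fourier indices into sets that are closed under conjugation and have at most $d=O(\log r)$ elements. Let $g\ge1$ solve*
$$g-1-\log g=\frac{\mu\log r}{60d}.$$
*With probability tending to one, every $\Gamma\in\mathbb R^{r\times s\times l}$ whose Fourier slices vanish outside one of these sets satisfies*
$$\max_{i,j}\|\mathcal Z_i*\Gamma*\mathcal W_j\|_F^2\ge(1-o(1))\frac g{rs}\|\Gamma\|_F^2 .$$

**Theorem 2.** *Let Assumption 1 hold and put $x=\log(mn)/l$. Then $t_{\rm N}/(rs\log(1/\varepsilon))\to1$ in probability. Moreover, there are $c,C>0$, depending only on $\mu$ and $\varepsilon$, such that for every fixed $\eta>0$, with probability tending to one,*
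$$(1-\eta)\big(1+c(\sqrt x+x)\big)\le\frac{t_{\rm N}}{t_{\rm MD}}\le\frac{t_{\rm N}}{t_{\rm opt}}\le(1+\eta)\Big(1+C\big(\sqrt{x\log(2+1/x)}+x\big)\Big).$$
*In particular, $t_{\rm N}/t_{\rm opt}\to1$ in probability if and only if $l/\log(mn)\to\infty$.*

**Remark 3.** For uniform reference probabilities, the factors in [2, Section 3.2] satisfy
$$\rho_{\text{ATESP-MD}}\le\rho_{\text{ATESP-CS}}\le\rho_{\text{NTESP}}.$$
For TERK-both under Assumption 1, (F3) gives $\rho_{\text{NTESP}}=1-(1+o(1))/(rs)$. Suppose that $x\to0$. Theorem 1 with $t=rs$ shows that no rule satisfies $\mathbb E\|\Gamma^t\|_F^2\le\rho^t\|\Gamma^0\|_F^2$ with $\rho=1-(1+c)/(rs)$ and fixed $c>0$. Thus all three factors equal $1-(1+o(1))/(rs)$. Neither a sharper analysis nor a different rule can improve their leading constant.

**Remark 4.** The overdetermined tests of adaptive TERK-both in [2] have $x$ between $1.0$ and $1.2$, and the max-distance rule saves factors of about $2.4$ and $2.9$ in iterations. This is consistent with Theorem 2, although an asymptotic theorem gives no numerical prediction at those sizes.

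## 4 Separate selection in the Fourier domain

It was suggested in [2, 6, 7] that different Fourier slices should use different sketches. Suppose that each real slice and each conjugate pair applies the max-distance rule to its own error. The iterates remain real, and an iteration still uses one row and one column in every Fourier slice. Let $t_{\rm F}$ be the number of iterations this method needs to meet the target.

**Theorem 3.** *Under Assumption 1, there is $c>0$, depending only on $\mu$, such that $t_{\rm N}/t_{\rm F}\ge c\log(mn)$ with probability tending to one. If also $l/\log(mn)\to\infty$, then $t_{\rm opt}/t_{\rm F}\ge c\log(mn)$ with probability tending to one.*

**Remark 5.** The loss of adaptivity for long tubes is therefore caused by sharing the indices. In that regime, separate greedy selection beats every shared schedule by an unbounded factor.

## 5 Conclusion

For TERK-both under Assumption 1 and at a fixed tolerance, the advantage of adaptive sampling vanishes exactly when $l/\log(mn)\to\infty$. For $x$ bounded away from zero, the best speedup has order $1+x$, and the max-distance rule attains this order. For small $x$, our bounds on the excess speedup differ by a factor of order $\sqrt{\log(1/x)}$. We do not give an explicit value of $r_0$, and we do not treat block sketches or tolerances that tend to zero with the dimension.

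## Appendix A. Proofs for theoretical results

### Proof of Lemma 1

Put $\alpha=1/r$, and let $L_i$ and $\widetilde Z_i$ act on the first factor of $\mathbb F\otimes\mathbb C^s$. On finite linear combinations of basis vectors, define a linear map into $\mathbb C^s$ by
$$\Psi(e_w\otimes y)=(-\sqrt\alpha)^{|w|}y .$$
Then $\Psi(L_iu)=-\sqrt\alpha\,\Psi(u)$, and hence $\Psi(\widetilde Z_iv)=0$ for all such $v$.

View the product of the first $q$ factors of $\widetilde M$ as an $s\times s$ array $(M_q^{cd})$ of operators on $\mathbb F$. Set $v_c^q=\sum_dM_q^{cd}\Omega\otimes\mathbf e_d$. Then $v_c^0=\Omega\otimes\mathbf e_c$ and, with $b=b_{j_q}$,
$$v_c^q=v_c^{q-1}-\omega_qb(c)\widetilde Z_{i_q}v,\qquad v=\sum_{c'}\overline{b(c')}\,v_{c'}^{q-1}.\tag{6}$$
Therefore $\Psi(v_c^q)=\mathbf e_c$ for all $q$. Also, $s\varphi(\widetilde M^*\widetilde M)=\sum_c\|v_c^t\|^2$.

We maintain a finite-dimensional space that contains all the current $v_c^q$ and has the form
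$$V=(\Omega\otimes\mathbb C^s)\oplus\bigoplus_iL_iU_i,\qquad U_i\subseteq V.$$
Initially all $U_i$ are zero. Define $\Lambda=\sum_y\Psi(y)\Psi(y)^H$, where $y$ runs over an orthonormal basis of $V$. This matrix does not depend on the basis, and initially $\Lambda=I_s$.

Consider step (6) with $i=i_q$. Since $L_i^*V=U_i\subseteq V$, the vector $u=(L_i^*+\sqrt\alpha)v$ lies in $V$, and $\widetilde Z_iv=L_iu+\sqrt\alpha\,u$. If $u\in U_i$, we leave $V$ unchanged. Otherwise, let $u'\in V$ be the normalized component of $u$ orthogonal to $U_i$, and add it to $U_i$. Then $V$ gains the unit vector $L_iu'$, which is orthogonal to the old $V$. Hence $\Lambda$ becomes
$$\Lambda+\alpha\Psi(u')\Psi(u')^H .$$
Because $u'$ is a unit vector of the old $V$, we have $\Psi(u')\Psi(u')^H\preceq\Lambda$. The determinant is therefore multiplied by
$$1+\alpha\Psi(u')^H\Lambda^{-1}\Psi(u')\le1+\alpha.$$

After $t$ steps, $\det\Lambda\le(1+\alpha)^t$. The least squared norm of a vector $v\in V$ with $\Psi(v)=\mathbf e_c$ is $\mathbf e_c^H\Lambda^{-1}\mathbf e_c$. By the arithmetic-geometric mean inequality,
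$$\varphi(\widetilde M^*\widetilde M)\ge\frac1s\operatorname{tr}\Lambda^{-1}\ge(\det\Lambda)^{-1/s}\ge(1+\alpha)^{-t/s}.\qquad\square$$

### A deletion inequality

Let $M'$ and $F'$ be obtained from (2) by deleting some steps. For every $Q\succeq0$, we claim that
$$rs\,|F-F'|\le4\operatorname{tr}Q+8\sum_{q\text{ kept}}\|Qu_q\|+8\sum_{q\text{ deleted}}\|(I-Q)u_q\|.\tag{7}$$

To see this, put $P_q=I-T_q$. Let $P_q'=P_q$ for a kept step and $P'_q=I$ for a deleted one. Telescoping gives
$$M(I-Q)-(I-Q)M'=\sum_qP_t\cdots P_{q+1}\big[P_q(I-Q)-(I-Q)P_q'\big]P'_{q-1}\cdots P'_1 .$$
For a kept step, the bracket is $T_qQ-QT_q$, with trace norm at most $4\|Qu_q\|$. For a deleted step, it is $-T_q(I-Q)$, with trace norm at most $2\|(I-Q)u_q\|$. All other factors are contractions. Moreover, $\|MQ\|_1+\|QM'\|_1\le2\operatorname{tr}Q$ and $rs|F-F'|\le2\|M-M'\|_1$. These bounds prove (7).

### Proof of Lemma 2

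*Step 1: moments.* Assume first that each pair $(i,j)$ is also used at most $D$ times. It suffices to prove $\liminf(\mathbb EF-e^{-t/(rs)})\ge0$ along an arbitrary sequence of such schedules with $r,s\to\infty$.

Append the reversed schedule, so that $T_{2t+1-q}=T_q$. The doubled schedule satisfies the same conditions with $D'=2D$. Define $\widetilde T_q$ as in Lemma 1, using the same random $b_j$. Both $\tau(\cdot)=\mathbb E\operatorname{tr}(\cdot)/(rs)$ and $\widetilde\tau=\mathbb E\varphi$ are positive functionals with value one at $I$. With products ordered from left to right, put
$$f(z)=\tau\Big(\prod_{q=1}^{2t}(I-zT_q)\Big),\qquad\widetilde f(z)=\widetilde\tau\Big(\prod_{q=1}^{2t}(I-z\widetilde T_q)\Big).$$
Then $f(1)=\mathbb EF$, and Lemma 1 gives $\widetilde f(z)\ge e^{-t/(rs)}$ for real $z$.

Fix $\pi,\sigma\in S_p$. Consider the tuples $(q_1,\dots,q_p)\in[2t]^p$ whose rows are constant on the cycles of $\pi$ and whose columns are constant on the cycles of $\sigma$. Their number is at most
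$$D'^{\,p}\,r^{\#\pi}s^{\#\sigma}.\tag{8}$$
Indeed, choose the entries successively. An entry has at most $D'rs$ choices if neither its row nor its column is already prescribed. It has at most $D'r$ choices if only its column is prescribed, $D's$ if only its row is, and $D'$ if both are.

Each moment $\tau(T_{q_1}\cdots T_{q_p})$ is the product of $\omega_{q_1}\cdots\omega_{q_p}$, the expression (4), and its analogue for the $b_j$. For $\widetilde\tau$, the row factor is (3) instead. Hence all these moments are nonnegative. The two row factors differ by at most $(p^2/r)\sum_{\pi\sim\mathbf i}r^{-\#\pi}$. Summing with (8), we obtain, for fixed $p$,
$$\sum_{q_1,\dots,q_p}\big|\tau(T_{q_1}\cdots T_{q_p})-\widetilde\tau(\widetilde T_{q_1}\cdots\widetilde T_{q_p})\big|\le\frac{(2D')^p(p!)^2p^2}{r}\to0,\tag{9}$$
$$\sum_{q_1,\dots,q_p}\tau(T_{q_1}\cdots T_{q_p})\le(2D')^p\Big(4^p+\frac{p!}{r^2}\Big)\Big(4^p+\frac{p!}{s^2}\Big)\to(32D')^p.\tag{10}$$
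The bound (10) also holds in the free model.

*Step 2: small $z$.* Let $0<z<1/(32D')$. Set
$$X_q=\prod_{q'>q}(I-zT_{q'}),\qquad Y_q=\sum_{q_1<\dots<q_{p-1}<q}T_{q_1}\cdots T_{q_{p-1}}.$$
Iterating $X_q=I-z\sum_{q'>q}T_{q'}X_{q'}$ shows that $f(z)$ differs from its Taylor polynomial of degree $p-1$ by $(-z)^p\sum_q\tau(Y_qT_qX_q)$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_q\tau(Y_qT_qX_q)\Big|^2\le\sum_q\tau(Y_qT_qY_q^*)\cdot\sum_q\tau(X_q^*T_qX_q).$$
The first factor is a subsum of (10) with $2p-1$ in place of $p$. Since $(I-zT_q)^2\preceq I-zT_q$, we have
$$zX_q^*T_qX_q\preceq X_q^*X_q-X_{q-1}^*X_{q-1},$$
so the second factor is at most $1/z$. The same argument applies in the free model, where $\|\widetilde T_q\|\le8$. Together with (9), this gives
$$\limsup|f(z)-\widetilde f(z)|\le2(32D'z)^{p-1/2}.$$
Letting $p\to\infty$ shows that $f(z)-\widetilde f(z)\to0$.

*Step 3: continuation.* Fix $0<\rho<1/2$. For large $r$, all $T_q$ and $\widetilde T_q$ have spectrum in $[0,1/\rho]$. If $y$ lies in this interval and $|z-\rho|<\rho$, then
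$$|1-zy|\le1-\rho y+y|z-\rho|\le1.$$
Thus the polynomials $f-\widetilde f$ are bounded by $2$ on the disc $|z-\rho|<\rho$. They tend to zero on an interval inside it, so by Vitali's theorem they tend to zero throughout it. As $\rho$ is arbitrary, $f(z)-\widetilde f(z)\to0$ for every $z\in(0,1)$.

Telescoping in the trace norm gives $|f(1)-f(z)|\le2D'(1-z)$ for such $z$. Hence
$$\liminf\big(f(1)-e^{-t/(rs)}\big)\ge-2D'(1-z).$$
Letting $z\to1$ proves the lemma under the extra assumption.

*Step 4: frequently used pairs.* Now drop that assumption. For $0<\beta\le1$, let $H$ be the set of pairs used more than $D/\beta$ times. It has at most $\beta s$ pairs in any row, $\beta r$ in any column, and $\beta rs$ in total. For $e=(i,j)$, write $u_e=a_i\otimes b_j$. Delete all steps with pairs in $H$, and apply (7) with $Q=\sum_{e\in H}u_eu_e^H$.

For a step with pair $e$, whether kept or deleted, the vector in (7) equals $\pm\sum_{e'\in H\setminus\{e\}}u_{e'}u_{e'}^Hu_e$. Its expected squared norm is
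$$\sum_{e',e''\in H\setminus\{e\}}r^{1-\nu}s^{1-\nu'},$$
where $\nu$ and $\nu'$ count the distinct rows and columns among $e,e',e''$. Each new row thus has weight $1/r$, and each new column has weight $1/s$. The choices of $e'\ne e$ have total weight at most $3\beta$. Given $e'$, the choices of $e''$ have total weight at most $4+5\beta\le9$. Therefore
$$\mathbb E|F-F'|\le4\beta+8D\sqrt{27\beta}.$$
Choose $\beta$ to make this at most $\eta/2$. The remaining schedule has length at most $t$, and Steps 1–3 apply to it with $D/\beta$ and $\eta/2$. $\square$

### Proof of Lemma 3

Let $N_i$ and $N'_j$ count the uses of row $i$ and column $j$. Define
$$d_q=\max\{N_{i_q}/s,\ N'_{j_q}/r\},\qquad h(y)=\frac{\#\{q:d_q>y\}}{rs}\le K,\qquad R=400K^2e^{2K}.$$
Let $\nu\ge0$ be the least integer such that $D=2^\nu R$ satisfies $Dh(D)\ge R$ or $D\ge R/\eta$. Then $\nu\le\lceil\log_2(1/\eta)\rceil$ and $D\le2R/\eta$. Write $h_0=h(D)$.

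Call a row heavy if $N_i>Ds$, and a column heavy if $N_j'>Dr$. Call the others light. There are at most $h_0r/D$ heavy rows and $h_0s/D$ heavy columns. Let $\mathbb E_0$ denote expectation conditional on their vectors.

*The conditional mean.* Let $Q_A$ and $Q_B$ be the orthogonal projectors onto the spans of the heavy $a_i$ and the heavy $b_j$. The projector $Q=I-(I-Q_A)\otimes(I-Q_B)$ has trace at most $2h_0rs/D$.

Delete the $h_0rs$ steps that have a heavy row or column. For these steps, $(I-Q)u_q=0$. For a kept step, $\mathbb E_0\|Qu_q\|^2=\operatorname{tr}Q/(rs)$. Since $h_0\le D$, inequality (7) gives
$$\mathbb E_0|F-F'|\le8h_0/D+8K\sqrt{2h_0/D}\le20K\sqrt{h_0/D}.$$
The variable $F'$ is independent of the heavy vectors. Lemma 2 with parameter $2R/\eta$ yields
$$\mathbb EF'\ge e^{-t/(rs)+h_0}-\eta\ge e^{-t/(rs)}+e^{-K}h_0-\eta.$$
Hence
$$\mathbb E_0F\ge e^{-t/(rs)}-\eta+e^{-K}\big(h_0-\sqrt{Rh_0/D}\big).$$
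The last bracket is nonnegative if $Dh_0\ge R$. It is always at least $-R/(4D)$, which exceeds $-\eta$ if $D\ge R/\eta$. In both cases,
$$\mathbb E_0F\ge e^{-t/(rs)}-2\eta.\tag{11}$$

*The fluctuations.* By the minimality of $\nu$, the integral of $h$ over $[2^{\nu'}R,2^{\nu'+1}R]$ is at most $R$ for $0\le\nu'<\nu$. Thus $\int_0^Dh\le J:=(K+\nu)R$. It follows that
$$\sum_{i\text{ light}}N_i^2\le s\sum_q\min\{d_q,D\}=rs^2\int_0^Dh\le rs^2J.$$
Likewise, $\sum_{j\text{ light}}(N_j')^2\le r^2sJ$.

Replacing $a_i$ by $a_i'$ changes each affected factor of (2) by at most $4\|a_i-a_i'\|$ in trace norm. So $F$ is $8N_i/(rs)$-Lipschitz in $a_i$, and similarly $8N'_j/(rs)$-Lipschitz in $b_j$. Applying (F2) to the light vectors one at a time gives
$$\mathbb E_0e^{\lambda(\mathbb E_0F-F)}\le\exp\big(64C_0\lambda^2J(r^{-2}+s^{-2})\big).$$
The number $J$ is at most $\log(1/\eta)$ times a constant depending on $K$. Combining this bound with (11) and averaging over the heavy vectors proves the lemma. $\square$

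### Proof of Theorem 1

Fix a schedule and put $N=rsl$. We have $\Gamma^t=-S\mathcal X^\star$, where $S$ is a linear contraction on $\mathbb R^N$ independent of $\mathcal X^\star$. The unitary Fourier transform turns $S$ into a block diagonal matrix with blocks (2).

Let $\overline F$ be the average of $F$ over the $l'$ independent nonreal slices. For large $C_K$, condition (5) gives $l'\ge l/4$ and $2/l\le\eta$. Therefore
$$\|S\|_F^2/N\ge(2l'/l)\overline F\ge\overline F-\eta.$$
By Lemma 3 and Markov's inequality,
$$\mathbb P\big(\overline F<e^{-t/(rs)}-3\eta\big)\le e^{-l'\eta^2/(4v)}.$$
Now apply (F1) conditionally on $\mathcal A$ and $\mathcal B$. We obtain $\|\Gamma^t\|_F^2/\|\mathcal X^\star\|_F^2\ge e^{-t/(rs)}-6\eta$, except with probability at most
$$3\exp\Big(-c_K\frac{\eta^2\,l\min\{r,s\}^2}{\log(1/\eta)}\Big),\tag{12}$$
where $c_K>0$ depends only on $K$.

Call a schedule *rounded* if its stepsizes are multiples of $(rs)^{-2}$. For $rs\ge3$, there are at most $(rs)^3\le(mn)^3$ such stepsizes. Hence there are at most $2(mn)^{4t}$ rounded schedules of length at most $t$. Rounding a schedule changes $S$ by at most $t/(rs)^2$ in operator norm, and the relative squared error by at most $2t/(rs)^2$. For $t\le Krs$ and large $r_0$, this is at most $\eta$.

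Multiply (12) by $2(mn)^{4Krs}$. Since $rs=\min\{r,s\}^2\max\{r/s,s/r\}$, condition (5) with large $C_K$ makes the product at most $e^{-rs}$. This proves the theorem with $7\eta$ in place of $\eta$. Replacing $\eta$ by $\eta/7$ only changes the constants. $\square$

### Proof of Lemma 4

By (F3) and a union bound over the Fourier slices, the following holds with probability tending to one, uniformly in $k$:
$$\frac1m\sum_i(\widehat{\mathcal Z}_i)_{(k)}\text{ has eigenvalues }\frac{1+o(1)}r,\qquad\frac1n\sum_j(\widehat{\mathcal W}_j)_{(k)}\text{ has eigenvalues }\frac{1+o(1)}s.\tag{13}$$
This uses only Assumption 1. Similarly, (F1) gives, with probability tending to one,
$$\max_{i,k}\|\widehat{\mathcal A}_{(i,:,k)}\|^2\le(1+r^{-1/4})rl.\tag{14}$$

Fix one set of the partition, and a tensor $\mathcal Y\in\mathbb R^{r\times1\times l}$ of unit norm with Fourier support in that set. The tube $\mathcal A_{(i,:,:)}*\mathcal Y$ is a centered Gaussian vector whose covariance has trace $l$ and rank at most $d$. Its squared norm is distributed as $\sum_{p=1}^dw_p\xi_p^2$, with $w_p\ge0$, $\sum w_p=l$ and independent standard normal $\xi_p$.

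The centered variable $U=\sum w_p(\xi_p^2-1)$ satisfies $\mathbb EU^4\le15(\mathbb EU^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(U\ge0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac1{60}.$$
Thus the event $E=\{\sum w_p\xi_p^2\ge gl\}$ has probability at least $1/60$ under $N(0,gI_d)$. The relative entropy of this law with respect to $N(0,I_d)$ is $\frac d2(g-1-\log g)$. By the data processing inequality,
$$\frac1{60}\log\frac1{\mathbb P(E)}\le\frac d2(g-1-\log g)+\log2,$$
that is, $\mathbb P(E)\ge2^{-60}r^{-\mu/2}$.

The unit sphere of such $\mathcal Y$ has a $1/r$-net with at most $(3r)^{rd}$ points. The $m$ rows are independent, and there are at most $l$ sets. Hence the probability that some net point has $\|\mathcal A_{(i,:,:)}*\mathcal Y\|_F^2<gl$ for all $i$ is at most
$$l(3r)^{rd}\exp(-2^{-60}r^{1+\mu/2})\to0 .$$
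By (14), $\|\mathcal Z_i*\mathcal Y\|_F^2\ge\|\mathcal A_{(i,:,:)}*\mathcal Y\|_F^2/((1+r^{-1/4})rl)$. Since $\mathcal Y\mapsto\max_i\|\mathcal Z_i*\mathcal Y\|_F$ is $1$-Lipschitz, all $\mathcal Y$ supported in one of the sets satisfy
$$\max_i\|\mathcal Z_i*\mathcal Y\|_F^2\ge(1-o(1))\frac gr\|\mathcal Y\|_F^2.\tag{15}$$

Given $\Gamma$, use (13) to choose $j$ with $\|\Gamma*\mathcal W_j\|_F^2\ge(1-o(1))\|\Gamma\|_F^2/s$. Put
$$\mathcal Y=\Gamma*\mathcal B_{(:,j,:)}*(\mathcal B_{(:,j,:)}^T*\mathcal B_{(:,j,:)})^{-1/2}.$$
Its Fourier support lies in that of $\Gamma$. Moreover, $\|\mathcal Y\|_F=\|\Gamma*\mathcal W_j\|_F$ and $\|\mathcal Z_i*\mathcal Y\|_F=\|\mathcal Z_i*\Gamma*\mathcal W_j\|_F$. The lemma now follows from (15). $\square$

### Proof of Theorem 2

All statements below hold with probability tending to one. By (13), uniformly in $\Gamma$,
$$\frac1{mn}\sum_{i,j}\|\mathcal Z_i*\Gamma*\mathcal W_j\|_F^2=\frac{1+o(1)}{rs}\|\Gamma\|_F^2.\tag{16}$$
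Each uniform step therefore multiplies the expected squared error by $1-(1+o(1))/(rs)$. This gives $t_{\rm N}=(1+o(1))rs\log(1/\varepsilon)$. Also, $t_{\rm opt}\le t_{\rm MD}$ by definition. For the other two inequalities, we may pass to subsequences and assume that $x\to x_0\in[0,\infty]$.

*Lower bound on the speedup.* If $x_0=0$, then (16) gives $t_{\rm MD}\le(1+o(1))t_{\rm N}$, which suffices.

If $x_0>0$, then $l=O(\log r)$. Lemma 4 with a single set and $d=l$ gives $t_{\rm N}/t_{\rm MD}\ge(1-o(1))g$. Here
$$y:=g-1-\log g=\frac{\mu\log r}{60l}\ge\frac{\mu^2x}{120}.$$
Since $y\le g-1$ and $y\le(g-1)^2/2$, we get $g\ge1+c(\sqrt x+x)$.

*Upper bound for small $x_0$.* Take $K=1+\log(1/\varepsilon)$, and let $0<\eta_1\le\frac12\varepsilon\log(1/\varepsilon)$ be fixed. If (5) holds with $\eta_1$, then Theorem 1 gives
$$t_{\rm opt}\ge rs\log\frac1{\varepsilon+\eta_1}\ge rs\Big(\log\frac1\varepsilon-\frac{\eta_1}\varepsilon\Big).$$
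Consequently,
$$\frac{t_{\rm N}}{t_{\rm opt}}\le(1+o(1))\Big(1+\frac{2\eta_1}{\varepsilon\log(1/\varepsilon)}\Big).$$
If $x_0=0$, every such $\eta_1$ eventually satisfies (5). Now let $0<x_0\le x_1$, where $x_1=x_1(\mu,\varepsilon)$ is small enough. Then
$$\eta_1=\sqrt{(2C_K/\mu)\,x_0\log(1/x_0)}$$
lies in the allowed range and is at least $x_0$. Hence $\log(1/\eta_1)\le\log(1/x_0)$, and (5) eventually holds. This proves the upper bound for $x_0\le x_1$.

*Upper bound for $x_0>x_1$.* Put $\eta_2=(1-\varepsilon)/5$ and consider lengths
$$t\le rs\min\{\eta_2,\ \eta_2^2/(64x)\}.$$
Each block (2) fixes a subspace of codimension at most $t$. In the notation of the proof of Theorem 1, this gives $\|S\|_F^2\ge(1-\eta_2)N$. By (F1), a fixed schedule leaves relative squared error at least $1-3\eta_2$, except with probability at most $2e^{-\eta_2^2N/8}$.

There are at most $2e^{\eta_2^2N/16}$ rounded schedules of these lengths. A union bound and rounding show that all schedules of these lengths leave relative squared error at least $1-4\eta_2>\varepsilon$. Thus $t_{\rm N}/t_{\rm opt}\le C'(1+x)$, with $C'$ depending only on $\varepsilon$. Since eventually $x>x_1$, this is at most $Cx$.

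The last assertion of the theorem follows from the two bounds. $\square$

### Proof of Theorem 3

Apply Lemma 4 with $d=2$ to the partition into real slices and conjugate pairs. Then
$$g\ge\mu\log r/120\ge\mu^2\log(mn)/240.$$
At each iteration, the squared error in every set of the partition is multiplied by at most $1-(1-o(1))g/(rs)$. By Parseval's identity, so is the total squared error. Hence $t_{\rm N}/t_{\rm F}\ge(1-o(1))g$. If $l/\log(mn)\to\infty$, Theorem 2 gives $t_{\rm opt}/t_{\rm N}\to1$ in probability. Both claims follow with $c=\mu^2/480$. $\square$
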